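# Learning Markov Equilibria from Preferences in Linear Games: Unilateral Coverage and the Cost of States and Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the offline learning of Markov Nash equilibria from preferences in general-sum linear Markov games. Zhang et al. (2024) proposed a guarantee under unilateral coverage whose constants depend on the feature dimension and horizon, but not on the number of states $S$ or actions $A$. We show that no learner with Markov output has such a guarantee, once coverage is measured so that it improves with the data. Our examples have two players, two steps, at most ten features and $n$ comparisons. (1) Even if the Markov equilibrium is unique and unilaterally covered, the Nash gap can be $\Omega(\min\{1,\sqrt{\min\{S,A\}/n}\})$, provided $A\ge 24+2\log_2 n$. (2) If the covered equilibrium is one of several, the gap can be $\Omega(\min\{1,\sqrt{S/n}\})$, already with two actions and a common reward. For fixed dimension, horizon, number of players and coverage, a computationally inefficient algorithm matches both rates up to logarithms.

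**Keywords:** multi-agent reinforcement learning · preference feedback · dataset coverage · minimax lower bounds

## 1 Introduction

Systems of interacting agents are often easier to judge by comparing their runs than by assigning rewards. Preference-based multi-agent reinforcement learning (PbMARL), introduced by Zhang et al. (2024), asks for a Nash equilibrium given an offline collection of such comparisons. States and actions in these systems can be very numerous, so the theory uses linear Markov games and seeks bounds in terms of the feature dimension $d$.

For two-player zero-sum games with numerical rewards, this program succeeds. It is enough that the data cover one equilibrium and its unilateral deviations (Zhong et al., 2022). Zhang et al. (2024) extend the approach to general-sum games with preferences, bounding the Nash gap by the unilateral uncertainty times a factor $\widetilde O(dH)$, where $H$ is the horizon.

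We determine how this factor must depend on the numbers of states and actions. Throughout, as in their work, the learner outputs a Markov product policy.

### 1.1 Contributions and Technical Novelties

**1. A lower bound with a unique equilibrium.** We construct games with $d=10$ and exactly one Markov equilibrium in which the data cover every feature except one at the initial state. Reaching Nash gap $\epsilon$ still takes $\Omega(\min\{S,A\}/\epsilon^2)$ comparisons, for small $\epsilon$ and $A$ at least logarithmic in the sample size (Theorem 1). The construction uses bimatrix games whose equilibria read $\Omega(A)$ different digits of a single reward parameter.

**2. A lower bound with several equilibria.** Without uniqueness, $\Omega(S/\epsilon^2)$ comparisons are needed for small $\epsilon$, even with $d=3$, two actions and a common reward (Theorem 2).

**3. Matching upper bounds.** Surrogate minimization with larger bonuses attains both rates (Theorem 3). The bound in terms of actions has no dependence on $S$. It comes from counting the policies that one equilibrium selection rule can produce.

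| Covered equilibrium | Minimax Nash gap for $m=H=2$, $d=10$, constant coverage |
|---|---|
| One of possibly many | $\widetilde\Theta(\min\{1,\sqrt{S/n}\})$ |
| The only one, with $A\ge 24+2\log_2 n$ | $\widetilde\Theta(\min\{1,\sqrt{\min\{S,A\}/n}\})$ |

## 2 Related Works

**Offline preference-based RL.** Single-agent guarantees under partial coverage are due to Zhu et al. (2023) and Zhan et al. (2023); see also Ren and Xie (2026). Our reward estimate follows Zhu et al.

**Offline MARL.** Unilateral coverage originates with Cui and Du (2022a) and Zhong et al. (2022). The zero-sum linear bound of Zhong et al. involves neither $S$ nor $A$. For general-sum games, Cui and Du (2022b) introduced surrogate minimization in the tabular case, and Zhang, Bai and Jiang (2023) extended it to function approximation. Both pay for the size of a policy class. We show that such a term is necessary in linear games, and determine its order in $S$ and $A$.

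**PbMARL.** The closest works are Zhang et al. (2024), discussed in Section 4.1, and Nika et al. (2026), who allow corrupted data. Table 1 of the latter reports a bound for Markov policies that is free of $S$ and $A$, under a covariance-domination form of unilateral coverage. Our instances are uncorrupted and satisfy that condition with constant $1/80$, so a bound of this form needs further restrictions.

**Borrowed techniques.** Encoding piecewise-linear circuits in bimatrix games is known from complexity theory (Mehta, 2014), as are imitation games (McLennan and Tourky, 2010). Digit extraction comes from the theory of neural networks (Siegelmann and Sontag, 1995; Bartlett et al., 1998). We also use the paired perturbation of Paninski (2008), punishment through a public signal (Green and Porter, 1984), and the counting method of Goldberg and Jerrum (1995).

## 3 Preliminaries

**General-sum Markov Games.** There are $m$ players and $H$ steps. Step $h$ has a finite state set $\mathcal S_h$, where $\mathcal S_1=\{s_1\}$ and $\mathcal S_{H+1}$ is a single terminal state. Player $i$ has a finite action set $\mathcal A_i$. Put $S=\max_h|\mathcal S_h|$, $A=\max_i|\mathcal A_i|$ and $A_\Sigma=\sum_i|\mathcal A_i|$.

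A *policy* is a Markov product policy. We write $V^\pi_{h,i}$ and $Q^\pi_{h,i}$ for its value functions, and define
$$\text{Nash-Gap}(\pi)=\sum_{i=1}^m\Big[\max_{\pi_i'}V_{1,i}^{\pi_i',\pi_{-i}}(s_1)-V^\pi_{1,i}(s_1)\Big].$$
An *equilibrium* is a policy with gap zero. It is *perfect* if, for every $h$ and $s$, it plays a Nash equilibrium of the one-shot game $(Q^\pi_{h,i}(s,\cdot))_i$.

**Assumption 1.** There is a known map $\psi$ into the unit ball of $\mathbb R^d$ with
$$\mathbb P_h(s'\mid s,\mathbf a)=\langle\psi(s,\mathbf a),\mu_h(s')\rangle,\qquad r_{h,i}(s,\mathbf a)=\langle\psi(s,\mathbf a),\theta_{h,i}\rangle\in[0,1].$$
The unknown parameters satisfy $\|\theta_{h,i}\|\le\sqrt d$ and $\|\mu_hf\|\le\sqrt d\,\|f\|_\infty$ for all $f$, where $\mu_hf=\sum_{s'}\mu_h(s')f(s')$.

Let $\psi(\tau)\in\mathbb R^{Hd}$ concatenate the features along a trajectory $\tau$. Let $\psi(\pi)=\mathbb E_\pi\psi(\tau)$, and let $\theta_i$ concatenate the vectors $\theta_{h,i}$.

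**Preference Data.** A Markov behavior policy $\pi^b$, which may correlate the players' actions, generates $2n$ independent trajectories grouped into $n$ pairs. Given the trajectories, the labels are independent. Player $i$ prefers $\tau$ to $\tau'$ with log-odds $\langle\psi(\tau)-\psi(\tau'),\theta_i\rangle$.

An *instance* is a game together with $\pi^b$. A *learner* maps the dataset $\mathcal D$ to a policy, possibly at random. The letters $c$ and $C$ denote positive absolute constants.

## 4 Dataset Coverage Theory

### 4.1 Measuring Coverage

We use the covariance matrices of Zhang et al. (2024):
$$\Sigma_h=I+\sum_{\text{trajectories}}\psi(s_h,\mathbf a_h)\psi(s_h,\mathbf a_h)^\top,\qquad \Sigma_r=I+\sum_{\text{pairs}}(\psi(\tau)-\psi(\tau'))(\psi(\tau)-\psi(\tau'))^\top .$$

Their measure of reward uncertainty needs a repair. It is a sum of terms $\|\overline\psi_h(s,\mathbf a)\|_{\Sigma_r^{-1}}$, where $\overline\psi_h$ places $\psi$ in the $h$-th block of $\mathbb R^{Hd}$. Let $e$ be the vector with $\mu_h\mathbf 1$ in that block and zeros elsewhere. Transition probabilities sum to one, so $\langle\overline\psi_h,e\rangle=1$, and $e$ is orthogonal to every difference $\psi(\tau)-\psi(\tau')$. Therefore
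$$1\le\|\overline\psi_h\|_{\Sigma_r^{-1}}\|e\|_{\Sigma_r}\le\sqrt d\,\|\overline\psi_h\|_{\Sigma_r^{-1}}$$
for every dataset.

Their formal bound (Theorem 4 there) thus never tends to zero, and we do not contradict it as written. We examine its intended consequence, using differences of features as in single-agent preference learning.

**Definition 1.** The unilateral uncertainty of a policy $\pi$ is
$$U_{\mathcal D}(\pi)=\max_{\pi'}\Big\{\sum_{h=1}^H\mathbb E_{\pi'}\|\psi(s_h,\mathbf a_h)\|_{\Sigma_h^{-1}}+\|\psi(\pi')-\psi(\pi)\|_{\Sigma_r^{-1}}\Big\},$$
where $\pi'=(\pi_i',\pi_{-i})$ ranges over the unilateral deviations of all players, including $\pi$ itself. We call $\pi$ *$\kappa$-covered* if $\mathbb E\,U_{\mathcal D}(\pi)\le\kappa/\sqrt n$.

By the triangle inequality, $U_{\mathcal D}$ is at most twice their unilateral coverage measure, so our upper bounds also hold with theirs. Our lower bounds do not hinge on the choice of repair, because the hard instances satisfy a much stronger condition:

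**(★)** Every sequence $\psi(\tau)$ that can occur under a unilateral deviation from the equilibrium has probability at least $1/80$ under $\pi^b$.

### 4.2 Covering the Only Equilibrium Costs States or Actions

**Theorem 1.** (Informal) Let $m=H=2$, $d=10$ and $A\ge24+2\log_2n$. On some game with a unique equilibrium that satisfies (★), any given learner has expected gap $\Omega(\min\{1,\sqrt{\min\{S,A\}/n}\})$.

At the first step, player 1 chooses between two distributions over states. She stays in the covered part of the game only if the states favored by the first distribution have higher continuation values. In the true equilibrium they do, because each state's bimatrix game reads a digit of one reward parameter, and that digit determines whether the state is favored.

These digits are too deep to estimate from the labels. The learner must instead identify the favored states from the transitions, one state at a time. If it fails, player 1 wants to deviate, and player 2's best reply then depends on a reward that was never observed. The formal statement and proof are in Appendix A.2.

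### 4.3 Covering One of Several Equilibria Costs States

**Theorem 2.** (Informal) Let $m=H=A=2$ and $d=3$. On some common-reward game in which one equilibrium satisfies (★), any given learner has expected gap $\Omega(\min\{1,\sqrt{S/n}\})$.

Here the features do not depend on the state at all. The covered equilibrium uses the state as a signal for choosing between a good and a bad continuation. The proof is in Appendix A.3.

### 4.4 These Costs are Sufficient

**Theorem 3.** (Informal) Fix $m$, $d$ and $H$. Algorithm 1 has expected gap $\widetilde O(\kappa\sqrt{S/n})$ if some equilibrium is $\kappa$-covered. It has expected gap $\widetilde O(\kappa\sqrt{\min\{S,A\}/n})$ if every perfect equilibrium is $\kappa$-covered.

The proof is in Appendix A.4. The three theorems together give the table in Section 1.1 (Corollary 1).

## 5 Algorithm

We modify the surrogate minimization of Cui and Du (2022b) and Zhang et al. (2024). The analysis of Zhang et al. applies a concentration bound from the zero-sum setting to all policies at once. The value functions of arbitrary policies form too large a class for that bound. We therefore either enlarge the bonus to account for all policies, or search a smaller class.

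**Step 1: Policy classes.** Let $G=2nHA_\Sigma$. Cover $[0,1]^{A_\Sigma}$ by $G^{A_\Sigma}$ closed cubes of side $1/G$, and order them.

For a state $s$ and a matrix $W=(w_1,\dots,w_m)\in\mathbb R^{d\times m}$, consider the one-shot game with payoffs $\langle\psi(s,\cdot),w_i\rangle$. Fix an exact Nash equilibrium $X(s,W)$ of this game in the first cube that contains one.

Let $\Pi_1$ be the class of all policies. Let $\Pi_2$ be the class of policies $\pi_h(s)=X(s,W_h)$, for arbitrary $W_1,\dots,W_H$. For a failure probability $\delta$, put $\iota=\log(2nmdHA_\Sigma/\delta)$ and
$$\beta_1=CH\sqrt{(d+S)\iota},\qquad\beta_2=CHmd\sqrt{A_\Sigma\iota},\qquad\beta_r=Ce^H\sqrt{dH\iota}.$$

**Step 2: Estimation.** Let $\Theta_0\subset\mathbb R^{Hd}$ be the compact convex set of reward parameters allowed by Assumption 1. Let $\widehat\theta_i$ maximize the likelihood of player $i$'s labels over $\Theta_0$. Define
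$$\Theta_i=\{\theta\in\Theta_0:\|\theta-\widehat\theta_i\|_{\Sigma_r}\le\beta_r\},\qquad\widehat\mu_hf=\Sigma_h^{-1}\sum_{\text{trajectories}}\psi(s_h,\mathbf a_h)f(s_{h+1}).$$

**Algorithm 1 (Surrogate Minimization over Two Classes).**

1. For $k\in\{1,2\}$, $\pi\in\Pi_k$, $i\in[m]$ and $\theta\in\Theta_i$, set $\overline V_{H+1}=\underline V_{H+1}=0$. For $h=H,\dots,1$, put $b_h=\beta_k\|\psi\|_{\Sigma_h^{-1}}$ and compute the following, where clip projects onto $[0,H-h+1]$:
$$\overline Q_h=\operatorname{clip}\big(\langle\psi,\theta_h+\widehat\mu_h\overline V_{h+1}\rangle+b_h\big),\qquad\overline V_h(s)=\max_{a_i}\mathbb E_{\mathbf a_{-i}\sim\pi_{h,-i}(s)}\overline Q_h(s,\mathbf a),$$
$$\underline Q_h=\operatorname{clip}\big(\langle\psi,\theta_h+\widehat\mu_h\underline V_{h+1}\rangle-b_h\big),\qquad\underline V_h(s)=\mathbb E_{\mathbf a\sim\pi_h(s)}\underline Q_h(s,\mathbf a).$$
2. Set $\widehat g_k(\pi)=\sum_i\sup_{\theta\in\Theta_i}[\overline V_1(s_1)-\underline V_1(s_1)]$.
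3. Output the policy $\widehat\pi$ from a pair $(k,\pi)$ that minimizes $\widehat g_k(\pi)$ to within $1/n$.

## 6 Discussion

For Markov policies, linear structure and unilateral coverage do not make general-sum games as easy as zero-sum games. Uniqueness of the equilibrium replaces the cost $S$ by $\min\{S,A\}$, and no further improvement is possible beyond logarithms. The obstruction is not specific to preferences, since both lower bounds persist when Bernoulli rewards are also observed.

Our lower bounds make no claim about history-dependent outputs. Our upper bounds are not claimed to be tight in $d$, $H$ or $m$, and they include the usual Bradley–Terry factor $e^H$.

## Appendix A: Missing Proofs in Section 4

### A.1 The Common Part of the Lower Bounds

In both constructions, features are standard basis vectors, and rewards and transitions depend only on the feature and the step. Assumption 1 then holds by taking each coordinate of $\mu_h$ to be a probability vector and each coordinate of $\theta_{h,i}$ to lie in $[0,1]$.

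**Lemma 1.** Let $H=2$ and $d\le10$, with standard basis features. An equilibrium satisfying (★) is $\kappa_0$-covered, for an absolute constant $\kappa_0$.

*Proof.* There are at most 100 sequences in (★). For two of them, $x$ and $x'$, let $N_{x,x'}$ count the data pairs with features $(x,x')$. This count is binomial with success probability at least $80^{-2}$, so $\mathbb E(1+N_{x,x'})^{-1}\le6400/n$.

We have $\Sigma_r\succeq I+N_{x,x'}(x-x')(x-x')^\top$ and $\|x-x'\|^2\in\{0,2,4\}$. Hence $\|x-x'\|^2_{\Sigma_r^{-1}}\le4/(1+N_{x,x'})$. Likewise, the $h$-th block of $x$ has squared $\Sigma_h^{-1}$-norm at most $1/(1+N_{x,x'})$.

By convexity, $U_{\mathcal D}\le4\max_{x,x'}(1+N_{x,x'})^{-1/2}$. Bound the maximum by the sum and apply Jensen's inequality. ∎

For an integer $K\ge1$, put
$$\gamma=\tfrac1{25}\min\{1,\sqrt{K/n}\},\qquad\rho=\gamma/10,\qquad\mathcal S_2=[K]\times\{\pm1\}.$$
Instances are indexed by $v\in\{\pm1\}^K$ and $\sigma\in\{\pm1\}$. Every first-step transition is either the uniform distribution $\nu_0$ or
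$$\nu_v(j,\xi)=\frac{1+\gamma\xi v_j}{2K}.$$
Which of the two is used, and the behavior policy, do not depend on the instance. Flipping one coordinate of $v$ therefore changes the law of the $2n$ unlabeled trajectories by a KL divergence of at most
$$2n\cdot\frac\gamma K\log\frac{1+\gamma}{1-\gamma}\le\frac{6n\gamma^2}K<\frac1{100}.\tag{1}$$

For $V:\mathcal S_2\to[0,1]$, define
$$\Delta_v(V)=\rho+\nu_0V-\nu_vV=\rho-\frac\gamma{2K}\sum_{j=1}^Kv_j\big(V(j,1)-V(j,-1)\big).\tag{2}$$
Note that $\Delta_v(V)\le\rho+\gamma/2\le1/4$.

**Lemma 2.** Suppose that the following hold.

1. The law of the data does not depend on $\sigma$. Flipping one coordinate of $v$ changes it by KL divergence at most $1/50$.
2. For each $\pi$, the function $V^\pi_{2,1}$ does not depend on $\sigma$. It is within $1/64$, in supremum norm, of a $[0,1]$-valued function that depends only on $\pi$.
3. For each $\pi$ and $v$, the average of $\text{Nash-Gap}(\pi)$ over $\sigma$ is at least $\Delta_v(V^\pi_{2,1})/8$.

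Then every learner has expected gap at least $\gamma/240$ on some instance.

*Proof.* Draw $(v,\sigma)$ uniformly. Let $V^0$ be the function that condition 2 associates with the output $\widehat\pi$, and set $D_j=V^0(j,1)-V^0(j,-1)\in[-1,1]$.

Condition on the coordinates of $v$ other than $j$. Then $\mathbb E[v_jD_j]$ is at most the total variation distance between the two remaining data laws, which is at most $1/10$ by Pinsker's inequality. By (2),
$$\mathbb E\,\Delta_v(V^{\widehat\pi}_{2,1})\ge\frac\gamma{10}-\frac\gamma2\Big(\frac1{10}+\frac1{32}\Big)\ge\frac\gamma{30}.$$
Since $\sigma$ is independent of $(v,\widehat\pi)$, condition 3 gives the claim. ∎

### A.2 A Unique Equilibrium

**Theorem 1 (formal).** Let $n\ge1$, $S\ge2$ and $A\ge24+2\log_2n$. There is a finite family of instances with $m=H=2$, $d=10$, at most $S$ states per step and $A$ actions per player, with the following properties.

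- All instances share the feature map and the behavior policy.
- Each has exactly one equilibrium, which satisfies (★) and is $\kappa_0$-covered.
- Every learner has, on some instance,
$$\mathbb E\,\text{Nash-Gap}(\widehat\pi)\ge c\min\Big\{1,\sqrt{\min\{S,A\}/n}\Big\}.$$

This remains true if the learner also observes independent Bernoulli rewards, with the true means, along all trajectories.

We first explain how a bimatrix game evaluates a circuit. Index the actions by $0,\dots,A-1$. Let $M$ be a lower triangular matrix with $M_{00}=0$ and $M_{aa}=-1$ for $a\ge1$. Regard each action as a gate, with values
$$z_0=1,\qquad z_a=\max\{0,p_a\},\qquad\text{where } p_a=\sum_{b<a}M_{ab}z_b\quad(a\ge1).$$
We call $p_a$ the *input* of gate $a$.

**Lemma 3.** Suppose that all inputs are nonzero. Give the row player payoff $M_{ab}$ and the column player payoff $\mathbf 1\{a=b\}$. This game has exactly one Nash equilibrium $(x,y)$. In it, $y$ is proportional to $z$, and $x^\top My=0$.

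*Proof.* Let $(x,y)$ be an equilibrium. The column player's optimality gives $\operatorname{supp}y\subseteq\arg\max_ax_a\subseteq\operatorname{supp}x$. Thus every $a\in\operatorname{supp}y$ maximizes $(My)_a$, and this maximum is at least $(My)_0=0$.

If the least element $a$ of $\operatorname{supp}y$ were positive, we would have $(My)_a=-y_a<0$. Hence $y_0>0$ and the maximum equals zero.

It follows that $(My)_a\le0$ for all $a$, with equality when $y_a>0$. For $a\ge1$ this says that $y_a=\max\{0,\sum_{b<a}M_{ab}y_b\}$. By induction, $y=y_0z$.

If $z_a=0$, then $(My)_a=y_0p_a<0$, so $x_a=0$. Therefore $\operatorname{supp}x=\operatorname{supp}y=\arg\max_ax_a$, which forces $x$ to be uniform on $\operatorname{supp}z$. This proves uniqueness, and existence follows from Nash's theorem. ∎

*Proof of Theorem 1.* Set
$$\ell=3+\lceil\log_{16}n\rceil,\qquad K=\min\{\lfloor S/2\rfloor,\lfloor A/6\rfloor\},\qquad L=\ell+K.$$
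Since $A\ge6\ell$, we have $A\ge3L$. Also $L\ge4$ and $K\ge\min\{S,A\}/12$.

**Encoding $v$ in one number.** Let $(u_1,\dots,u_L)$ consist of $\ell$ ones followed by $v$. Define backward
$$t_{L+1}=0,\qquad t_l=u_l(2-t_{l+1})/4,\qquad w=t_1.$$
By induction, for $l\le L$ the number $t_l$ has sign $u_l$, and
$$\tfrac14\le|t_l|\le\tfrac34,\qquad t_{l+1}=2-4|t_l|.$$
The first $\ell$ signs are the same for all $v$. So the numbers $w,w'$ of any two sign vectors satisfy
$$|w-w'|\le2\cdot4^{-\ell}.\tag{3}$$

**The second step.** At state $(j,\xi)$, build $M$ from the following gates, in order. We use the name of a gate for its value.

- The constant gate $z_0=1$.
- A gate $P_1$ with input $wz_0$.
- For $l=1,\dots,L-1$, a gate $P_{l+1}$ with input $2z_0-4P_l-4N_l$, and a gate $N_{l+1}$ with the negative of that input. The term $N_1$ is omitted.
- A set $O$ of $A-2L\ge L$ output gates, each with input $4\xi(P_{\ell+j}-N_{\ell+j})$.

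By induction, $P_l=\max\{0,t_l\}$ and $N_l=\max\{0,-t_l\}$. Each output gate has input $4\xi t_{\ell+j}$. In particular, no input is zero. Define the rewards by
$$r_{2,1}(a,b)=\tfrac12\mathbf 1\{b\in O\}+\frac{4+M_{ab}}{16},\qquad r_{2,2}(a,b)=\mathbf 1\{a=b\}.$$
They lie in $[0,1]$. The first term of $r_{2,1}$ does not affect player 1's incentives, so Lemma 3 applies. The equilibrium is unique, and player 1's value is $V^*(j,\xi)=\frac14+\frac12y(O)$.

If $\xi v_j=-1$, then $y(O)=0$. If $\xi v_j=1$, the output gates have total value at least $L$, and the other gates have total value at most $1+3L/4\le L$. In that case $y(O)\ge1/2$. By (2),
$$\Delta_v(V^*)\le\gamma/10-\gamma/8<0.\tag{4}$$

The entries $(a,b)$ fall into ten types, each of which determines both rewards.

- Off the diagonal with $b\notin O$, there are six types: $M_{ab}$ is $0$, $\pm2$, $\pm4$ or the entry $w$.
- On the diagonal with $b\notin O$, there are two: $M_{aa}$ is $0$ or $-1$.
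- For $b\in O$, there are two: on or off the diagonal.

The feature is the basis vector of the type, which does not depend on $v$. Each type has a representative entry whose type is the same in all states. At the second step, $\pi^b$ plays these ten representatives uniformly.

**The first step.** Group each player's actions into the classes $0$, $1$ and "at least $2$". The nine pairs of classes are the features. Player 1's action alone determines her reward and the transition:

| Player 1's action | Her reward | Next state |
|---|---|---|
| $0$ | $1/2$ | $\nu_v$ |
| $1$ | $1/2+\rho$ | $\nu_0$ |
| at least $2$ | $0$ | $\nu_0$ |

Player 2 receives $1/2$ if he plays $0$, receives $(1+\sigma)/2$ at the joint action $(1,1)$, and receives $0$ otherwise. The behavior policy is uniform on $\{0,1,2\}^2\setminus\{(1,1)\}$.

**Uniqueness and coverage.** Every second-step state has positive probability under every policy. So any equilibrium plays the unique one-shot equilibrium in each of them.

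By (4), action $0$ is then player 1's only best first action. Player 2 does not affect the transition, and his only best reply is $0$. Thus the equilibrium is unique.

No unilateral deviation produces $(1,1)$ at the first step. Each of the other $8\times10$ feature sequences has probability $1/80$ under $\pi^b$. Hence (★) holds and Lemma 1 applies.

**Condition 1 of Lemma 2.** The data never contain $(1,1)$ at the first step, so their law does not depend on $\sigma$. Given the trajectories, the feedback depends on $v$ only through the reward $(4+w)/16$. By (3), this reward varies by at most $\eta=4^{-\ell}/8$.

Changing the log-odds of a label by at most $\eta$ costs KL divergence at most $\eta^2/8$. A Bernoulli observation of this reward costs at most $16\eta^2/3$, because its mean lies in $[1/4,1/3]$.

The feedback therefore contributes at most $n16^{-\ell}\le16^{-3}$ in total. Adding (1) gives condition 1.

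**Condition 2.** Replacing $w$ by $1/2$ changes every second-step value by at most $1/64$.

**Condition 3.** Fix $\pi$ and $v$, and let $\Delta=\Delta_v(V^\pi_{2,1})$. We may assume $\Delta>0$. Let $p$ and $q$ be the probabilities with which players 1 and 2 choose action $1$ at the first step.

Suppose $p\le3/4$. Keeping her second-step policy, player 1 gains $\Delta$ by replacing action $0$ with action $1$. She gains $1/2+\rho\ge\Delta$ by replacing any action at least $2$. So the gap is at least $\Delta/4$ for both values of $\sigma$.

Suppose $p>3/4$. If $\sigma=1$, player 2 earns $p$ from action $1$ and at most $1/2$ from any other action, so he can gain $(1-q)/4$. If $\sigma=-1$, he can gain $q/2$ by playing $0$. The average of these gains is at least $1/8\ge\Delta/8$.

Lemma 2 now gives expected gap at least $\gamma/240$, as required. ∎

### A.3 Several Equilibria

**Theorem 2 (formal).** Let $n\ge1$ and $S\ge2$. There is a finite family of common-reward instances with $m=H=A=2$, $d=3$ and at most $S$ states per step, sharing the feature map and the behavior policy. Each has a pure perfect equilibrium that satisfies (★) and is $\kappa_0$-covered. Every learner has expected gap at least $c\min\{1,\sqrt{S/n}\}$ on some instance, even if it also observes the rewards along all trajectories.

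*Proof.* Take $K=\lfloor S/2\rfloor$ and actions $\{0,1\}$. In every state, the feature is the basis vector indexed by $a_1+a_2$. The game is as follows.

| $a_1+a_2$ | First reward | Next state | Second reward |
|---|---|---|---|
| $0$ | $1/2$ | $\nu_v$ | $1$ |
| $1$ | $1/2+\rho$ | $\nu_0$ | $0$ |
| $2$ | $1/2+\rho+\sigma/4$ | $\nu_0$ | $0$ |

At the first step, $\pi^b$ is uniform on the three joint actions other than $(1,1)$. At the second step, it is uniform on all four.

Both $(0,0)$ and $(1,1)$ are equilibria of the second-step game, with values $1$ and $0$. Let $\pi^*$ play $(0,0)$ at the first step. At $(j,\xi)$, let it play $(0,0)$ if $\xi v_j=1$ and $(1,1)$ otherwise.

Its second-step value satisfies $\Delta_v(V^*)=\rho-\gamma/2<0$, so $\pi^*$ is a perfect equilibrium. Each feature sequence of a unilateral deviation has probability at least $1/12$ under $\pi^b$. Hence (★) holds and Lemma 1 applies.

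The rewards along the observed trajectories do not depend on $(v,\sigma)$. Conditions 1 and 2 of Lemma 2 therefore hold, using (1).

For condition 3, define $\Delta,p,q$ as before and assume $0<\Delta\le1/4$. With the second-step policy fixed, player 1's advantage from action $1$ over action $0$ is $(1-q)\Delta+q\sigma/4$.

If $p\le3/4$, she can gain at least $\Delta/4$ when $\sigma=1$. The case $q\le3/4$ is symmetric. If $p,q>3/4$, then when $\sigma=-1$ she can gain at least
$$p\big(q/4-(1-q)\Delta\big)\ge3/32\ge\Delta/4.$$
In every case, the average over $\sigma$ is at least $\Delta/8$. Lemma 2 completes the proof. ∎

### A.4 Upper Bounds

**Theorem 3 (formal).** Under Assumption 1, with probability at least $1-\delta$, the output of Algorithm 1 satisfies
$$\text{Nash-Gap}(\widehat\pi)\le Cm\sqrt\iota\,\big(e^H\sqrt{dH}+H\sqrt S\big)\,U_{\mathcal D}(\pi^*)+\frac1n$$
for every equilibrium $\pi^*$. On the same event,
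$$\text{Nash-Gap}(\widehat\pi)\le Cm\sqrt\iota\,\big(e^H\sqrt{dH}+mdH\sqrt{A_\Sigma}\big)\,U_{\mathcal D}(\pi^\circ)+\frac1n,$$
where $\pi^\circ$ is a perfect equilibrium that does not depend on the data.

The main step is to count the behaviors of the selection rule $X$. Let $B(s,W)$ be the first cube that contains an equilibrium of the one-shot game at $(s,W)$.

**Lemma 4.** Fix any $2n$ states. As $W$ ranges over $\mathbb R^{d\times m}$, the list of their cubes $B(s,W)$ takes at most $\exp(Cm^2d^2A_\Sigma\iota)$ values.

*Proof.* Fix a state $s$ and a cube $B$. The statement that $B$ contains an equilibrium is an existential formula in $W$. It asserts that some $x\in B$ is a profile of probability vectors satisfying
$$\big\langle\mathbb E_{a_i,x_{-i}}\psi(s,\cdot)-\mathbb E_x\psi(s,\cdot),\,w_i\big\rangle\le0\qquad\text{for all }i\text{ and }a_i.$$
The formula has $A_\Sigma$ quantified variables, $md$ free variables, and at most $4A_\Sigma$ polynomials of degree at most $m+1$.

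By Lemma 7(a), its truth is determined by the signs of at most $\exp(CmdA_\Sigma\iota)$ polynomials in $W$, of degree at most $\exp(CA_\Sigma\iota)$. Collect these polynomials over the $2n$ states and the $G^{A_\Sigma}$ cubes. Their number is still at most $\exp(CmdA_\Sigma\iota)$, for a larger $C$, and their signs determine the list. Apply Lemma 7(b) in $md$ variables. ∎

*Proof of Theorem 3.* **Concentration.** We first show that, with probability at least $1-\delta$, we have $\theta_i\in\Theta_i$ for all $i$, and
$$\|\widehat\mu_hf-\mu_hf\|_{\Sigma_h}\le\beta_k\tag{5}$$
for every function $f=\overline V_{h+1}$ or $f=\underline V_{h+1}$ computed for class $k$. The statement about $\theta_i$ is Lemma 6.

For $k=1$, apply Lemma 5 to all functions $\mathcal S_{h+1}\to[0,H]$. A grid of $(nH+1)^S$ functions approximates them to within $1/n$.

For $k=2$, each $f$ is obtained from a rule $X(\cdot,W)$ and a function
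$$Q=\operatorname{clip}\big(\langle\psi,w\rangle\pm\beta_2\|\psi\|_\Lambda\big),\qquad\|w\|\le\sqrt d+2nH,\quad0\preceq\Lambda\preceq I.$$
The operation is either averaging over all players, or averaging over all but one and maximizing over the remaining action.

We have $|\|\psi\|_\Lambda-\|\psi\|_{\Lambda'}|\le\|\Lambda-\Lambda'\|_F^{1/2}$. So these functions $Q$ have a $1/(2n)$-net in supremum norm of logarithmic size $O(d^2(\iota+\log\beta_2))$.

Fix one mixed-strategy profile in each cube that contains any. Replacing $X(s,W)$ by the fixed profile in $B(s,W)$ changes $f(s)$ by at most $HA_\Sigma/G=1/(2n)$. By Lemma 4, the resulting approximating class satisfies Lemma 5 with
$$\Gamma=O(m^2d^2A_\Sigma\iota+d^2\log\beta_2).$$
Since $\beta_2$ enters only through its logarithm, (5) follows when the constant in $\beta_2$ is large enough. A union bound over $h$, $k$ and the reward event completes this part.

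**Value bounds.** Fix $k$, $\pi\in\Pi_k$, $i$ and $\theta\in\Theta_i$, and write $r_h^\theta=\langle\psi,\theta_h\rangle$. By (5) and Cauchy–Schwarz,
$$0\le\overline Q_h-(r^\theta_h+\mathbb P_h\overline V_{h+1})\le2b_h,\qquad0\le(r_h^\theta+\mathbb P_h\underline V_{h+1})-\underline Q_h\le2b_h.\tag{6}$$
Clipping preserves these inequalities because the expressions in parentheses lie in $[0,H-h+1]$.

Take $\theta=\theta_i$ and use backward induction. The left inequalities show that $\overline V_1(s_1)$ is at least player 1's best-response value when $i=1$, and likewise for every $i$, while $\underline V_1(s_1)\le V^\pi_{1,i}(s_1)$. Hence
$$\text{Nash-Gap}(\pi)\le\widehat g_k(\pi).\tag{7}$$

For general $\theta$, let $\pi'$ be the unilateral deviation attaining the maxima that define $\overline V_h$. Unrolling the right inequalities in (6) gives
$$\overline V_1(s_1)-\underline V_1(s_1)\le\langle\psi(\pi')-\psi(\pi),\theta\rangle+2\sum_h\big(\mathbb E_{\pi'}b_h+\mathbb E_\pi b_h\big).$$
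If $\pi$ is an equilibrium, then $\langle\psi(\pi')-\psi(\pi),\theta_i\rangle\le0$. Also $\|\theta-\theta_i\|_{\Sigma_r}\le2\beta_r$. Summing over the players, every equilibrium $\pi\in\Pi_k$ satisfies
$$\widehat g_k(\pi)\le m(2\beta_r+4\beta_k)\,U_{\mathcal D}(\pi).\tag{8}$$

**Conclusion.** The class $\Pi_1$ contains every equilibrium, so (7) and (8) give the first bound.

For the second, construct $\pi^\circ$ backward in $h$. Let $W_h$ have columns $\theta_{h,i}+\mu_hV^{\pi^\circ}_{h+1,i}$, and put $\pi_h^\circ(s)=X(s,W_h)$. This is a perfect equilibrium in $\Pi_2$, and (7) and (8) apply to it. ∎

**Corollary 1.** Consider instances with $m=H=2$, $d=10$, at most $S\ge2$ states per step, at most $A\ge2$ actions per player, and a $\kappa_0$-covered equilibrium. Up to logarithmic factors in $n$ and $A$, the minimax expected gap is $\min\{1,\sqrt{S/n}\}$.

If $A\ge24+2\log_2n$, then over the subclass with exactly one equilibrium the minimax expected gap is $\min\{1,\sqrt{\min\{S,A\}/n}\}$, again up to such factors.

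*Proof.* The lower bounds are Theorem 2, with unused feature coordinates added, and Theorem 1. For the upper bounds, take $\delta=1/(2n)$ in Theorem 3 and use that the gap never exceeds $mH$. When the equilibrium is unique, it equals $\pi^\circ$, so both bounds of Theorem 3 apply. ∎

### A.5 Auxiliary Lemmas

**Lemma 5.** Let $\mathcal F$ and $\mathcal F'$ be fixed classes of functions $\mathcal S_{h+1}\to[0,H]$, with $\mathcal F'$ finite. Suppose that each member of $\mathcal F$ is within $1/n$, in supremum norm, of a member of $\mathcal F'$. Suppose also that $\mathcal F'$ has at most $e^\Gamma$ restrictions to any $2n$ states. Then, with probability at least $1-\delta$,
$$\sup_{f\in\mathcal F}\|\widehat\mu_hf-\mu_hf\|_{\Sigma_h}\le CH\sqrt{d+\Gamma+\log(1/\delta)}.$$

*Proof.* Condition on the $2n$ state-action pairs at step $h$, with features $\psi_t$. Their successors $s_t'$ are then independent. Put
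$$Z_f=\Sigma_h^{-1/2}\sum_t\psi_t\big(f(s_t')-\mathbb Ef(s_t')\big).$$
We have $\Sigma_h^{1/2}(\widehat\mu_hf-\mu_hf)=Z_f-\Sigma_h^{-1/2}\mu_hf$, and the last term has norm at most $H\sqrt d$.

For a unit vector $u$, the weights $\alpha_t=u^\top\Sigma_h^{-1/2}\psi_t$ satisfy $\sum_t\alpha_t^2\le1$. Passing from $\mathcal F$ to $\mathcal F'$ therefore changes $\langle u,Z_f\rangle$ by at most $2\sqrt{2n}/n\le3$.

Symmetrization and Massart's finite-class lemma give
$$\mathbb E\max_{f\in\mathcal F'}|\langle u,Z_f\rangle|\le2H\sqrt{2(\Gamma+\log2)}.$$
Changing $s_t'$ changes this maximum by at most $H|\alpha_t|$. Apply McDiarmid's inequality and a union bound over a $1/2$-net of the unit sphere, of size at most $5^d$. ∎

**Lemma 6** (after Zhu et al., 2023, Lemma 3.1)**.** With probability at least $1-\delta$, every player $i$ satisfies
$$\|\widehat\theta_i-\theta_i\|_{\Sigma_r}\le Ce^H\sqrt{dH+\log(m/\delta)}.$$

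*Proof.* Let $x_t$ be the feature difference of pair $t$, and let $\zeta=\widehat\theta_i-\theta_i$. Let $g$ be the gradient of the negative log-likelihood at $\theta_i$.

On $\Theta_0$, all log-odds lie in $[-H,H]$, where the logistic loss has second derivative at least $e^{-H}/4$. Optimality of $\widehat\theta_i$ gives
$$0\ge\langle g,\zeta\rangle+\tfrac18e^{-H}\sum_t\langle x_t,\zeta\rangle^2.$$
Since $\|\zeta\|^2\le4dH$, it follows that $\|\zeta\|_{\Sigma_r}\le8e^H\|g\|_{\Sigma_r^{-1}}+2\sqrt{dH}$.

Given the trajectories, $g=\sum_t\epsilon_tx_t$ with independent centered $\epsilon_t\in[-1,1]$. Hoeffding's inequality and a net of the unit sphere give $\|g\|_{\Sigma_r^{-1}}\le C\sqrt{dH+\log(m/\delta)}$ with probability at least $1-\delta/m$. Take a union bound over the players. ∎

**Lemma 7** (cited results)**.**

(a) (Renegar, 1992, Part I, Theorem 1.2, with one quantifier block.) Consider an existential formula over the reals with $q$ quantified variables, $p\ge1$ free variables, and $T$ polynomials of degree at most $D\ge2$. It is equivalent to a quantifier-free formula involving at most $(TD)^{O(pq)}$ polynomials, each of degree at most $(TD)^{O(q)}$.

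(b) (Warren, 1968; Goldberg and Jerrum, 1995.) Any $T$ real polynomials of degree at most $D\ge1$ in $p$ variables realize at most $(CDT)^p$ sign vectors in $\{-,0,+\}^T$.
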